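# SOME NONLINEAR NETWORKS IN WHICH SLIGHTLY UNEQUAL TIME LAGS REDUCE EVERY POSITIVE PATTERN TO FOUR DOTS

Claude

*Autonomous unpublished manuscript*

(1) *Introduction.*—Grossberg[1] constructed networks which learn any spatial pattern and, once isolated, keep it forever. Every edge of these networks has the same time lag. His later learning theorems[2,3] let the lag vary with the source vertex, but keep it equal on all edges leaving one source. This note shows that the memory theorem of reference 1 can be extended no further in this direction, and determines what replaces it when the lags are nearly equal. The results concern the equations of reference 1, with its restrictions on the coefficients and with positive initial data. Informally, they are these:

(a) *Signals must arrive together:* If two edges leaving one vertex have different lags, the positive patterns on which an isolated machine can settle form a set of measure zero.

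(b) *An isolated machine drifts:* If the lags lie in a short enough interval, the memory eventually obeys an explicit selection equation, up to a second-order error. The admissible length of the interval depends neither on the number of vertices nor on the initial data.

(c) *Memory has a lifetime:* For such lags, the worst-case lifetime of a perfectly learned pattern is of order $1/\Delta$, where $\Delta$ is the largest difference between lags with a common source.

(d) *Only the tips of a figure survive:* Let the vertices form a fixed, noncollinear plane figure, and let signals travel along straight edges at a common finite velocity. If this velocity is large enough, every vertex which is not an extreme point of the convex hull turns black.

(e) *Every picture ends as four dots:* On a rectangular grid, at every sufficiently large finite velocity, the memory converges to four equal dots at the corners. The required velocity depends neither on the fineness of the grid nor on what was learned.

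Thus the memory theorem fails completely, under an arbitrarily small change in the lags, on the grid proposed in reference 1.

Several ingredients have precedents. Heterogeneity is known to cause drift in networks with a continuum of memories.[4] Parks and Kilpatrick[5] found, on the other hand, that heterogeneous delays preserve the continuum of stationary bumps of a neural field. Activity persists in their model, whereas here it decays, so that a late signal is a strong one. This gain from delay was noted for linear systems by Pan et al.[6] The selection equation is the replicator equation of Taylor and Jonker,[7] and we use its standard entropy function.[8] The concentration of distance-maximizing distributions on extreme points is due to Björck.[9] The method of upper and lower envelopes comes from reference 1. I know of no earlier converse of type (a), and no earlier limit theorem for these networks with lags depending on the target.

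(2) *The Machine.*—Let $n\ge2$, and give the edge from $v_j$ to $v_k$ the lag $\tau_{jk}\ge0$. The machine $\mathfrak M$ is

$$\dot x_k(t)=-\alpha x_k(t)+\beta\sum_j x_j(t-\tau_{jk})y_{jk}(t)+I_k(t),\tag{1}$$

$$y_{jk}(t)=z_{jk}(t)\Big[\sum_l z_{jl}(t)\Big]^{-1},\tag{2}$$

$$\dot z_{jk}(t)=-uz_{jk}(t)+\beta x_j(t-\tau_{jk})x_k(t).\tag{3}$$

We assume throughout that $u>2(\alpha-\beta)>0$ and $\beta>0$. Reference 1 treats $\tau_{jk}\equiv\tau$. Put $x=\sum_kx_k$ and $X_k=x_k/x$.

In all that follows $\mathfrak M$ is *isolated:* $I_k(t)=0$ for $t\ge0$. Its data are *positive:* the $x_k$ are positive and continuous on the initial interval, and $z_{jk}(0)>0$. The solution then exists and is positive for all $t\ge0$.

A *positive pattern* is a probability vector $\theta$ with all $\theta_k>0$. Under the steady input $I_k=(\alpha-\beta)A\theta_k$, with $A>0$, the state

$$x_k\equiv A\theta_k,\qquad z_{jk}\equiv\beta A^2\theta_j\theta_k/u$$

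is stationary whatever the lags are, and has $X_k=y_{jk}=\theta_k$. We call $\mathfrak M$ *perfectly trained on* $\theta$ if these are its data.

Given $\tau\ge0$, let $\gamma\in(0,\alpha-\beta]$ be the real root of $\alpha-\gamma=\beta e^{\gamma\tau}$, and define the positive numbers

$$b=\alpha-\gamma,\qquad\sigma=u-2\gamma,\qquad\kappa=\frac{2\gamma b\sigma}{b+\sigma}.$$

The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $\alpha,\beta,u,\tau$, and never on $n$ or the data. The same is true of a threshold $\varepsilon_0\le1/4$, which will be decreased finitely many times. "Eventually" means after a time which may depend on the solution.

(3) *Spatial Patterns.*—For equal lags, Theorem 2 of reference 1 implies that a perfectly trained machine has $X_k\to\theta_k$ and $y_{jk}\to\theta_k$. Our first theorem finds all lags with this property. It needs no smallness assumption.

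THEOREM 1. *If $\tau_{jk}$ is independent of $k$ for each $j$, a machine perfectly trained on $\theta$ has $X_k(t)=y_{jk}(t)=\theta_k$ for all $t$. Otherwise there is a closed set $\mathcal N$ of measure zero in the probability simplex with the following property. If, for some positive data, all $y_{jk}(t)$ converge and $X(t)$ converges to a positive pattern $Q$, then $Q\in\mathcal N$.*

*Proof:* In the first case, substitution shows that the solution has the form $x_k=\theta_kx$, $z_{jk}=\theta_kz_j$.

Suppose now that $X\to Q$ and $y_{jk}\to P_{jk}$. Let $g\in(0,\alpha-\beta]$ be the real root of $\alpha-g=\beta\sum_{j,k}Q_jP_{jk}e^{g\tau_{jk}}$. Since $\dot x\ge-\alpha x$, equation (1) shows that $\dot x/x$ is bounded. The functions $s\mapsto e^{gs}x(t+s)/x(t)$ are therefore precompact under locally uniform convergence as $t\to\infty$. Any limit $f$ is a positive solution on the whole line of

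$$\dot f(s)=\beta\sum_{j,k}Q_jP_{jk}e^{g\tau_{jk}}[f(s-\tau_{jk})-f(s)].$$

Over a moving window longer than all lags, the minimum of $f$ is nondecreasing and the maximum is nonincreasing. Their ratio is bounded because $\log f$ is Lipschitz, so $f$ is bounded. The only characteristic root on the imaginary axis is the simple root $0$. Hence $f$ is constant (reference 10, chapter 7).

Thus $x(t+s)/x(t)\to e^{-gs}$ and $\dot x/x\to-g$. Since $u>2g$, equation (3) gives $z_{jk}/x^2\to\beta Q_jQ_ke^{g\tau_{jk}}/(u-2g)$. It follows that

$$P_{jk}=Q_ke^{g\tau_{jk}}/M_j(g),\qquad M_j(g)=\sum_lQ_le^{g\tau_{jl}}.$$

By (1), $\dot x_k/x_k$ has a limit, which must be $-g$ because $X_k\to Q_k>0$. That is,

$$F_k(Q,g):=\beta\sum_j\frac{Q_je^{2g\tau_{jk}}}{M_j(g)}=\alpha-g,\qquad k=1,\dots,n.$$

Averaging with weights $Q_k$ yields $g+\beta\sum_jQ_jM_j(2g)/M_j(g)=\alpha$. For any $Q$ in the closed simplex, the left side equals $\beta$ at $g=0$. It has derivative at least 1 for $g\ge0$, since $\log M_j$ is convex and nondecreasing. There is therefore a unique positive root $g(Q)$, continuous on the simplex and analytic in its interior.

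Choose $j,k,l$ with $\tau_{jk}\ne\tau_{jl}$, and let $\mathcal N$ be the zero set of $(F_k-F_l)(Q,g(Q))$. This function is nonzero where $Q_j=1$, so by continuity and analyticity its zero set is closed and of measure zero. ∎

The next theorem tells how the memory moves.

THEOREM 2. *Let $0<\varepsilon\le\varepsilon_0$, and let all lags lie in $[\tau,\tau+\varepsilon]$. Let $k,l$ and $\rho\in(0,\varepsilon]$ satisfy $|\tau_{jk}-\tau_{jl}|\le\rho$ for all $j$. For arbitrary positive data there is a $t_0$ such that, for $t\ge t_0$,*

$$\Big|\frac d{dt}\log\frac{X_k}{X_l}-\kappa\sum_jX_j(\tau_{jk}-\tau_{jl})\Big|\le C\rho\,\big(\varepsilon+e^{-c(t-t_0)}\big)\tag{4}$$

*and*

$$y_{ji}=X_i[1+O(\varepsilon)],\qquad i,j=1,\dots,n.\tag{5}$$

*For a perfectly trained machine one can take $t_0=0$.*

The proof is in section 4. By (4), weight passes to the vertices which hear the pattern last. A late signal left its source when activity was higher, and this advantage counts once in (1) and once in (3). By (5), the correlations which govern recall share the fate of $X$. The factor $\rho$ in the error will allow us to compare neighboring points of an arbitrarily fine grid.

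COROLLARY 1. *Let the lags be as in Theorem 2, with $\Delta=\max_{j,k,l}|\tau_{jk}-\tau_{jl}|>0$. A machine perfectly trained on any positive $\theta$ satisfies $|\log(X_i(t)/\theta_i)|\le C\Delta t$ for all $i$ and $t\ge0$. For some positive $\theta$, it satisfies $\max_i|X_i(t)-\theta_i|>1/20$ at a time $t\le C/\Delta$.*

*Proof:* Take $\rho=\Delta$. The first claim follows from (4) and the identity

$$\frac{\dot X_k}{X_k}=\sum_lX_l\frac d{dt}\log\frac{X_k}{X_l}.\tag{6}$$

For the second, let $\tau_{jk}-\tau_{jl}=\Delta$, and choose $\theta$ with $\theta_j\ge3/4$ and $\theta_k,\theta_l\ge1/10$. Suppose that all $|X_i-\theta_i|\le1/20$ on $[0,T]$. The sum in (4) is then at least $2\Delta/5$, so $\log(X_k/X_l)$ increases by at least $(2\kappa/5-C\varepsilon)\Delta T-C\Delta$. It cannot increase by more than $2\log20$. Hence $T\le C/\Delta$. ∎

Now let $v_1,\dots,v_n$ be distinct points of the plane, at mutual distances at most 1. If signals travel at velocity $1/\varepsilon$, the lags are

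$$\tau_{jk}=\tau+\varepsilon D_{jk},\qquad D_{jk}=|v_j-v_k|.\tag{7}$$

By a theorem of Schoenberg,[11] the form $\|\nu\|^2=-\sum_{j,k}\nu_j\nu_kD_{jk}$ is positive definite on vectors with $\sum_j\nu_j=0$. The mean distance $\sum_{j,k}p_jp_kD_{jk}$ is therefore strictly concave on probability vectors $p$. Denote its maximizer by $\mu$ and its maximum by $U^*$, and put $U_p(v)=\sum_jp_j|v-v_j|$. The first-order conditions say that $U_\mu(v_k)\le U^*$, with equality when $\mu_k>0$.

THEOREM 3. *For the lags (7), with $0<\varepsilon\le\varepsilon_0$ and arbitrary positive data,*

$$\limsup_{t\to\infty}\frac1t\int_0^t\Gamma(X(s))\,ds\le C\varepsilon,\qquad\Gamma(p)=\|p-\mu\|^2+\sum_kp_k[U^*-U_\mu(v_k)],\tag{8}$$

*and, for each $k$,*

$$\limsup_{t\to\infty}\frac1t\log X_k(t)\le-\kappa\varepsilon\,[U^*-U_\mu(v_k)-C\sqrt\varepsilon\,].\tag{9}$$

*Proof:* By (4) and (6), eventually

$$\dot X_k/X_k=\kappa\varepsilon\Big[U_X(v_k)-\sum_lX_lU_X(v_l)+O(\varepsilon)\Big].\tag{10}$$

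Since $\Gamma(p)=\sum_k(\mu_k-p_k)U_p(v_k)$, the nonpositive function $\sum_l\mu_l\log X_l$ has derivative $\kappa\varepsilon[\Gamma(X)+O(\varepsilon)]$. This proves (8).

If $\delta_k$ is the unit mass at $v_k$, then $\|\delta_k-\mu\|^2=2U_\mu(v_k)-U^*\le1$. By (10) and Schwarz's inequality,

$$\frac d{dt}\Big[\log X_k-\sum_l\mu_l\log X_l\Big]\le\kappa\varepsilon\,[U_\mu(v_k)-U^*+\|X-\mu\|+C\varepsilon].$$

The bracket on the left is at least $\log X_k$. Integration and (8) give (9). ∎

COROLLARY 2. *Suppose that the points are not collinear and that $\varepsilon>0$ in (7) is sufficiently small, depending on the points. Then $X_k\to0$ and all $y_{jk}\to0$ whenever $v_k$ is not an extreme point of their convex hull.*

*Proof:* By (5) and (9), it suffices to show that $U_\mu(v_k)<U^*$. Write $v_k$ as a convex combination, with positive coefficients, of extreme points, two of which are $w$ and $w'$. If $U_\mu(v_k)=U^*$, equality holds in the convexity inequality for $U_\mu$. For each $v$ in the support of $\mu$, the vectors $w-v$ and $w'-v$ then lie on one ray. Extremality forces $v\in\{w,w'\}$. Hence $\mu$ gives mass $1/2$ to each of these points, and $U^*=|w-w'|/2$. A vertex off their line then has $U_\mu>U^*$, a contradiction. ∎

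Vertices whose activities and incoming correlations all vanish initially remain black, and the other vertices form a machine of the same kind. The corollary therefore applies to a white letter on a perfectly black ground. Its strokes disappear, and only its outermost tips can remain. For a rectangle the conclusion is exact and uniform in $n$.

THEOREM 4. *Fix a nondegenerate rectangle with diagonal 1. There is an $\varepsilon_1>0$, depending only on $\alpha,\beta,u,\tau$ and the rectangle, with the following property. Let $v_1,\dots,v_4$ be its corners, and let $v_5,\dots,v_n$ be any further distinct points of the closed rectangle. For the lags (7), with $0<\varepsilon\le\varepsilon_1$ and arbitrary positive data,*

$$\lim_{t\to\infty}X(t)=\big(\tfrac14,\tfrac14,\tfrac14,\tfrac14,0,\dots,0\big),$$

*and $y_{jk}(t)\to0$ for all $j$ and all $k\ge5$.*

The proof is in section 5. At $\varepsilon=0$ the grid can keep every pattern, while for every small $\varepsilon>0$ all positive patterns have one and the same limit. We make no claim about the limit at low velocities, or about networks with signal thresholds.

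(4) *The Law of Drift.*—We prove Theorem 2. Put

$$\xi_k=e^{\gamma t}x_k,\qquad\zeta_{jk}=(\sigma/b)e^{2\gamma t}z_{jk},\qquad S_{jk}(t)=e^{\gamma(\tau_{jk}-\tau)}\xi_j(t-\tau_{jk}),$$

and let $\xi=\sum_k\xi_k$ and $q=\dot\xi/\xi$. The ratios $X_k$ and $y_{jk}$ are unchanged, and

$$\dot\xi_k=-b\xi_k+b\sum_jS_{jk}y_{jk},\qquad\dot\zeta_{jk}=-\sigma\zeta_{jk}+\sigma S_{jk}\xi_k.\tag{11}$$

Since $e^{bt}\xi_j$ increases, for $t\ge\tau+\varepsilon$ we have

$$e^{-b\varepsilon}\xi_j(t-\tau-\varepsilon)\le S_{jk}(t)\le e^{\alpha\varepsilon}\xi_j(t-\tau).\tag{12}$$

A very faint vertex may grow so fast that the two sides of (12) differ by an enormous factor. Three lemmas show that this behavior ceases.

LEMMA 1. *For $t\ge\tau+1$, $|q(t)|\le C(\varepsilon+e^{-ct})$ and $\sum_k|\dot X_k|\le C$. For a perfectly trained machine these bounds hold at all times, with one-sided derivatives at $t=0$.*

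*Proof:* By (11) and (12), $\sum_k|\dot\xi_k|\le C\xi$. This bounds $q$ and $\sum_k|\dot X_k|$. Summing (11) then gives, for $t\ge t_1=2\tau+2$,

$$\dot\xi(t)=b[\xi(t-\tau)-\xi(t)]+O(\varepsilon)\xi(t).$$

The function $\xi(t)+b\int_{t-\tau}^t\xi$ is comparable to $\xi(t)$ and has derivative $O(\varepsilon)\xi(t)$. Hence $\xi(s)\le Ce^{C\varepsilon(t-s)}\xi(t)$ for $t\ge s\ge t_1$.

The characteristic equation $\lambda+b=be^{-\lambda\tau}$ has the simple root $0$, and its other roots have real parts below a negative constant. Solutions of the homogeneous equation, including the fundamental solution, therefore approach constants exponentially.[10] Variation of constants gives

$$|\xi(t-\tau)-\xi(t)|\le Ce^{-2ct}\xi(t_1)+C\varepsilon\int_{t_1}^te^{-2c(t-s)}\xi(s)\,ds\le C(e^{-ct}+\varepsilon)\xi(t).$$

For a perfectly trained machine, $e^{bt}\xi_j$ also increases on the initial interval, so (12) holds from $t=0$. ∎

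LEMMA 2. *For all sufficiently large $s$, all $t\ge s$, and all $k$,*

$$\xi_k(s)\le Ce^{\sigma(t-s)/4}\xi_k(t).\tag{13}$$

*Proof:* Let $\eta>0$ be small, with $T=\sigma^{-1}\log(1/\eta)\ge1$. Until $\eta$ is fixed, constants do not depend on it. Put $p_j(t)=X_j(t-\tau-\varepsilon)$. If $\varepsilon_0$ is small in terms of $\eta$, then by Lemma 1 and (12), eventually

$$|q|\le\eta,\qquad S_{jk}\ge(1-\eta)\xi p_j,\qquad\sum_j\max_kS_{jk}\le(1+\eta)\xi.$$

The functions $w_{jk}=\zeta_{jk}/\xi^2$ obey $\dot w_{jk}=-(\sigma+2q)w_{jk}+\sigma S_{jk}X_k/\xi$. Set

$$W_j=\sum_kw_{jk},\qquad m_k(t)=\min_{[t-T,t]}X_k,\qquad N_j(t)=(1-\eta)\sigma\int_{t-T}^te^{-(\sigma+2\eta)(t-s)}p_j(s)\,ds.$$

Integration shows that eventually

$$w_{jk}\ge N_jm_k,\qquad W_j\ge N_j,\qquad\sum_jW_j\le1+C\eta,\qquad\sum_jN_j\ge1-C\eta.$$

At a fixed large $t$, let $J=\{j:W_j>(1+\sqrt\eta)N_j\}$ and $P=\sum_Jp_j(t)$. The last three inequalities give $\sum_JN_j\le C\sqrt\eta$. By Lemma 1, $\sum_Jp_j(s)\ge P/2$ on $[t-cP,t]$, so $\sum_JN_j\ge cP^2$. Thus $P\le C\eta^{1/4}$. Outside $J$ we have $y_{jk}\ge m_k/(1+\sqrt\eta)$, and (11) yields

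$$\dot X_k\ge-(b+\eta)X_k+(b-C\eta^{1/4})m_k.$$

Now fix $\eta$ so that $\eta+C\eta^{1/4}<\min(b,\sigma/8)$. On $[s,s+T]$, $X_k$ exceeds

$$f(t)=\tfrac12e^{-(b+\eta)T}X_k(s)e^{-\sigma(t-s)/8}.$$

At a first later contact we would have $m_k\ge f$, hence $\dot X_k>\dot f$, which is impossible. So $X_k>f$ for all $t\ge s$. Together with $|q|\le\sigma/8$, this gives (13). ∎

LEMMA 3. *Eventually, for all $j$ and $k$,*

$$|\dot\xi_k/\xi_k|\le C,\qquad c\le S_{jk}\xi_k/\zeta_{jk}\le C.\tag{14}$$

*Proof:* Let $\Lambda_j(t)=\int_{t-1}^t\xi_j(s-\tau)\,ds$. For a large fixed $t_2$,

$$\zeta_{jk}(t)=e^{-\sigma(t-t_2)}\zeta_{jk}(t_2)+\sigma\int_{t_2}^te^{-\sigma(t-s)}S_{jk}(s)\xi_k(s)\,ds.\tag{15}$$

By (13), $\xi_j(s-\tau)\le Ce^{\sigma(t-s)/4}\Lambda_j(t)$ for $t_2\le s\le t-1$. By (12) and (13), the integral is then at most $C\xi_k(t)\Lambda_j(t)$. The same bound eventually holds for the first term, because $e^{\sigma t/2}\xi_k\Lambda_j$ is bounded away from zero. The last unit of time in (15) also gives $\sum_k\zeta_{jk}(t)\ge c\,\xi(t)\Lambda_j(t-\varepsilon)$. Hence eventually

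$$\zeta_{jk}\le C\xi_k\Lambda_j,\qquad y_{jk}(t)\le CX_k(t)\frac{\Lambda_j(t)}{\Lambda_j(t-\varepsilon)}.\tag{16}$$

Call $j$ *fast* at time $t$ if $\Lambda_j(t)>2\Lambda_j(t-\varepsilon)$. Put

$$\Phi(t)=\sum_{j\text{ fast}}\xi_j(t-\tau),\qquad f_k(t)=b\sum_{j\text{ fast}}S_{jk}y_{jk}.$$

From (11), (12), and (16),

$$\dot\xi_k\le C\xi_k+f_k,\qquad\sum_kf_k\le C\Phi.\tag{17}$$

If $j$ is fast at time $t$, then

$$\Lambda_j(t-\varepsilon)<\Lambda_j(t)-\Lambda_j(t-\varepsilon)\le C\varepsilon\,\xi_j(t-\tau).$$

Some $s\in[t-\varepsilon-\sqrt\varepsilon,\,t-\varepsilon]$ therefore has $\xi_j(s-\tau)\le C\sqrt\varepsilon\,\xi_j(t-\tau)$. Integrating (17) from $s-\tau$ to $t-\tau$, and absorbing this initial value into the left side, we find

$$\xi_j(t-\tau)\le C\int_{t-\tau-2\sqrt\varepsilon}^{t-\tau}f_j.$$

Summation over the fast $j$ gives

$$\Phi(t)\le C\sqrt\varepsilon\sup_{[t-\tau-1,\,t]}\Phi.$$

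If $C\sqrt\varepsilon\,e^{\sigma(\tau+1)}\le1/2$, it follows that $e^{\sigma t}\Phi(t)$ is bounded. But by (13), each $e^{\sigma t/4}\xi_j(t-\tau)$ is bounded away from zero. Eventually, therefore, no vertex is fast.

Now (17), with $\dot\xi_k\ge-b\xi_k$, proves the first part of (14). It also makes $\Lambda_j$ comparable to $S_{jk}$. Thus (16) gives $\zeta_{jk}\le CS_{jk}\xi_k$, and the last unit of time in (15) gives $\zeta_{jk}\ge cS_{jk}\xi_k$. ∎

*Proof of Theorem 2:* Fix $k,l,\rho$, and define

$$h_0=\log\frac{\xi_k}{\xi_l},\quad h_j=\log\frac{\zeta_{jk}}{\zeta_{jl}},\quad r_j=\log\frac{S_{jk}}{S_{jl}},\quad b_j=\frac{bS_{jl}y_{jl}}{\xi_l},\quad\sigma_j=\frac{\sigma S_{jl}\xi_l}{\zeta_{jl}}.$$

Equations (11) give exactly

$$\dot h_0=\sum_jb_j(e^{r_j+h_j-h_0}-1),\qquad\dot h_j=\sigma_j(e^{r_j+h_0-h_j}-1).\tag{18}$$

By (14), eventually $|r_j|\le C\rho$, $\sum_jb_j\le C$, and $c\le\sigma_j\le C$. Let $h^+$ and $h^-$ be the largest and smallest of $h_0,\dots,h_n$. Inspection of (18) at an extremal index shows that, almost everywhere,

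$$\dot h^+\le C\rho-c(1-e^{h_0-h^+}),\qquad\dot h^-\ge-C\rho+c(1-e^{h^--h_0}).$$

Thus $\omega=h^+-h^-$ satisfies $\dot\omega\le C\rho-c(1-e^{-\omega})$. Since $\rho\le\varepsilon_0$ is small, eventually

$$\omega\le C\rho,\qquad|\dot h_0|\le C\rho.\tag{19}$$

Applied to all pairs with $\rho=\varepsilon$, this proves (5) and, by (6), gives $\dot X_i/X_i=O(\varepsilon)$.

For a perfectly trained machine these bounds hold from $t=0$. To see this, note that $\omega(0)=0$, $\dot X(0)=0$, and $\sigma_j(0)=u$. Consider the maximal interval starting at 0 on which all $|\dot X_i/X_i|\le\sigma/8$. There, and on the initial interval, Lemma 1 gives (13) and the first part of (14). Formula (15) with $t_2=0$ gives the second part for $t\ge0$. Hence (19) holds throughout the interval, and $|\dot X_i/X_i|\le C\varepsilon<\sigma/8$. By continuity the interval is $[0,\infty)$.

It remains to linearize (18). Take $t_0=0$ for a perfectly trained machine, and otherwise take $t_0$ so that the preceding bounds hold from $t_0-\tau-1$. Write

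$$E=\varepsilon+e^{-c(t-t_0)},\qquad d_j=\tau_{jk}-\tau_{jl},\qquad g_j=h_j-h_0=O(\rho).$$

By Lemma 1, $\dot\xi_i/\xi_i=O(E)$ at the present and the delayed times. With (5), this gives

$$r_j=\gamma d_j+O(\rho E),\qquad b_j=bX_j[1+O(E)].$$

Also $\dot\sigma_j=\sigma_j[\sigma-\sigma_j+O(E)]$, so $\sigma_j=\sigma+O(E)$ after decreasing $c$. Put $\bar d=\sum_jX_jd_j$ and $F=\gamma\bar d+\sum_jX_jg_j$. Then (18) becomes

$$\dot h_0=bF+O(\rho E),\qquad\dot h_j=\sigma(\gamma d_j-g_j)+O(\rho E).$$

Since $\dot X_j=O(\varepsilon)X_j$, the derivative of $\bar d$ is $O(\varepsilon\rho)$, and

$$\dot F=2\gamma\sigma\bar d-(b+\sigma)F+O(\rho E).$$

The difference $F-2\gamma\sigma\bar d/(b+\sigma)$ is $O(\rho)$ at $t_0$ and relaxes at rate $b+\sigma$ under a forcing $O(\rho E)$. Taking $c<b+\sigma$, it is $O(\rho E)$. Therefore $\dot h_0=\kappa\bar d+O(\rho E)$, which is (4). ∎

(5) *The Four Corners.*—We prove Theorem 4. Constants may now depend on the rectangle as well. Divide it into four congruent quarters, and let $v_{\pi(k)}$ be the corner belonging to a quarter that contains $v_k$. For $k\le n$ and $i\le4$, put

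$$d_k=|v_k-v_{\pi(k)}|,\qquad\mathcal D=\sum_kX_kd_k,\qquad M_i=\sum_{\pi(k)=i}X_k.$$

We regard $M$ as a distribution on the corners.

*The corners outgrow their neighbors.* Let $\mu$ be uniform on the corners, and let $U^*$ be the common value of $U_\mu$ there. By the strict triangle inequality, $U_\mu<U^*$ at the center and at the midpoints of the sides. Bilinear interpolation writes $v_k$ as a convex combination of the four vertices of its quarter, with weight at most $1-d_k$ on $v_{\pi(k)}$. Since $U_\mu$ is convex,

$$U_\mu(v_k)\le U^*-cd_k.\tag{20}$$

In particular, $\mu$ satisfies the first-order conditions and is the maximizer of section 3.

Fix $k\ge5$, let $i=\pi(k)$, and put $\psi(w)=(|v_k-w|-|v_i-w|)/d_k$. Then $|\psi|\le1=\psi(v_i)$, and $|\nabla\psi(w)|\le2/|w-v_i|$ wherever the gradient exists. The first fact in the quarter of $v_i$, and the second in the other quarters, give

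$$\psi(v_j)\le\psi(v_{\pi(j)})+Cd_j\qquad\text{for all }j.$$

Average with weights $X_j$ and use (20) to obtain

$$U_X(v_k)-U_X(v_i)\le d_k[-c+C|M-\mu|+C\mathcal D].$$

Now apply (4) with $\rho=\varepsilon d_k$. We find a constant $\delta\le1/8$ such that, for small $\varepsilon$ and all large $t$, the condition

$$\mathcal D+|M-\mu|\le\delta\tag{21}$$

implies

$$-C\varepsilon d_k\le\frac d{dt}\log\frac{X_k}{X_{\pi(k)}}\le-c\varepsilon d_k\qquad\text{for all }k.\tag{22}$$

*The memory is trapped near the corners.* By (8), there are arbitrarily large times $t_1$ with $\Gamma(X(t_1))\le C\varepsilon$. At such a time $\mathcal D\le C\varepsilon$, by (20). Moving each mass to its corner changes $\|X-\mu\|^2$ by $O(\mathcal D)$, so also $|M-\mu|^2\le C\varepsilon$. Thus (21) holds strictly at $t_1$.

Suppose that it holds on $[t_1,t]$. In the quarter of $v_i$, put $\nu_k=X_k/M_i$ and $\bar d=\sum_{\pi(k)=i}\nu_k(t_1)d_k\le C\varepsilon$. Integrating (22), and applying Jensen's inequality to the normalizing sum, gives

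$$\nu_k(t)\le\nu_k(t_1)\exp\{\varepsilon(t-t_1)(C\bar d-cd_k)\}.$$

So $\nu_k(t)\le\nu_k(t_1)$ whenever $d_k\ge C\bar d/c$. It follows that $\sum_{\pi(k)=i}\nu_k(t)d_k\le(1+C/c)\bar d$, and hence $\mathcal D(t)\le C\varepsilon$.

Summing (10) over each quarter now shows that $M$ itself obeys (10) on $[t_1,t]$. Under (21), the entropy $K=-\frac14\sum_i\log(4M_i)$ is comparable to $\|M-\mu\|^2$, and

$$\dot K=-\kappa\varepsilon[\|M-\mu\|^2+O(\varepsilon)]\le-c\varepsilon K+C\varepsilon^2.$$

Thus $K\le C\varepsilon$. The left side of (21) remains below $C\sqrt\varepsilon<\delta$, so (21) holds for all $t\ge t_1$.

By (22) and (5), $X_k\to0$ and $y_{jk}\to0$ for $k\ge5$. At the corners, eventually $X_i=\frac14+O(\sqrt\varepsilon)$.

*The four dots become exactly equal.* From here on, indices run over the corners. Put $\ell_k=\log X_k$ and

$$V_0=\limsup_{t\to\infty}\max_k|\dot\ell_k|\le C\varepsilon,\qquad A_0=\limsup_{t\to\infty}\max_k|X_k-\tfrac14|\le C\sqrt\varepsilon.$$

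Fix $V\in(V_0,V_0+\varepsilon]$ and $A\in(A_0,A_0+\sqrt\varepsilon]$. Choose $t_2$ so that $|\dot\ell_k|\le V$, $|X_k-\frac14|\le A$, and $|q|\le C\varepsilon$ from $t_2-\tau-1$ on. The estimates below hold eventually, with constants independent of $V$ and $A$. Terms tending to zero, including all contributions of the other vertices, are absorbed in the errors.

Define

$$H_{jk}(t)=e^{\gamma\varepsilon D_{jk}}\frac{\xi(t-\tau_{jk})}{\xi(t)},\qquad G_{jk}(t)=\sigma\int_{t_2}^te^{-\sigma(t-s)}H_{jk}(s)\frac{\xi(s)^2}{\xi(t)^2}\,ds,$$

$$B_k(t)=\sigma\int_{t_2}^te^{-\sigma(t-s)}[\ell_k(s)-\ell_k(t)]\,ds.$$

Let $\hat B_k$ be defined like $B_k$, with $\ell_k(s-\tau)$ in place of $\ell_k(s)$. Both are $O(V)$. The functions $H_{jk}$ and $G_{jk}$ equal $1+O(\varepsilon)$ and depend on $j,k$ only through $D_{jk}$. Moreover, $H_{jk}/H_{jj}$ and $G_{jk}/G_{jj}$ both equal $1+\gamma\varepsilon D_{jk}+O(\varepsilon^2)$.

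In (15) we have $S_{jk}(s)\xi_k(s)=\xi(s)^2H_{jk}(s)X_j(s-\tau_{jk})X_k(s)$. Insert the expansions

$$\frac{X_j(s-\tau_{jk})X_k(s)}{X_j(t)X_k(t)}=1+[\ell_j(s-\tau)-\ell_j(t)]+[\ell_k(s)-\ell_k(t)]+O(\varepsilon V)e^{\sigma(t-s)/4}$$

and $H_{jk}(s)\xi(s)^2/\xi(t)^2=1+O(\varepsilon)e^{\sigma(t-s)/4}$. The result is

$$\zeta_{jk}=\xi^2X_jX_kG_{jk}[1+\hat B_j+B_k+O(\varepsilon V)].$$

The term $\hat B_j$ cancels when $y_{jk}$ is formed, and (11) gives

$$\dot\ell_k-\dot\ell_l=b\sum_jX_j(t-\tau)\frac{H_{jk}G_{jk}-H_{jl}G_{jl}}{\sum_iG_{ji}X_i}+b(B_k-B_l)+O(\varepsilon V).\tag{23}$$

Every corner has the same four distances to the corners. Hence $\bar G=\frac14\sum_iG_{ji}$ is independent of $j$, and the numbers

$$(H_{jk}G_{jk}-H_{jl}G_{jl})/\bar G=2\gamma\varepsilon(D_{jk}-D_{jl})+O(\varepsilon^2)$$

have sum exactly zero over $j$. Their weights in the sum in (23) are

$$X_j(t-\tau)\,\bar G\Big/\sum_iG_{ji}X_i=X_j(t)+O(V+\varepsilon A),$$

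and we may subtract $\frac14$ from each weight.

Let a tilde denote subtraction of the mean over the four corners, so that $X_j-\frac14=\frac14\tilde\ell_j+O(A^2)$. The $4\times4$ distance matrix $D$ preserves the vectors of sum zero and is negative definite on them. With $R=\varepsilon V+\varepsilon^{3/2}A$, equation (23) and the definition of $B$ give

$$\frac{d\tilde\ell}{dt}=\tfrac12b\gamma\varepsilon D\tilde\ell+b\tilde B+O(R),\qquad\frac{d\tilde B}{dt}=-\sigma\tilde B-\frac{d\tilde\ell}{dt}+o(1).$$

Thus $d\tilde B/dt=-(b+\sigma)\tilde B+O(\varepsilon A+\varepsilon V)$, so eventually $\tilde B$ and $d\tilde\ell/dt$ are $O(\varepsilon A+\varepsilon V)$. Since $\sum_kX_k\dot\ell_k\to0$, it follows that

$$V_0\le C\varepsilon(A+V).$$

Finally, the vector $L=\tilde\ell+b\tilde B/(b+\sigma)$ satisfies $\dot L=\frac14\kappa\varepsilon DL+O(R)$. Hence $\limsup|L|\le CR/\varepsilon$, and

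$$A_0\le C(V+\sqrt\varepsilon A).$$

Let $V\downarrow V_0$ and $A\downarrow A_0$. For small $\varepsilon$ these inequalities give $V_0\le C\varepsilon A_0$ and then $A_0\le C\sqrt\varepsilon A_0$. Therefore $A_0=0$. ∎

[1] Grossberg, S., "Some nonlinear networks capable of learning a spatial pattern of arbitrary complexity," *Proc. Natl. Acad. Sci. USA*, 59, 368 (1968).

[2] Grossberg, S., "Pavlovian pattern learning by nonlinear neural networks," *Proc. Natl. Acad. Sci. USA*, 68, 828 (1971).

[3] Grossberg, S., "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, ed. K. Schmitt (New York: Academic Press, 1972).

[4] Renart, A., P. Song, and X.-J. Wang, "Robust spatial working memory through homeostatic synaptic scaling in heterogeneous cortical networks," *Neuron*, 38, 473 (2003).

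[5] Parks, N., and Z. P. Kilpatrick, "Heterogeneous delays bias bump stability while preserving a continuous attractor," arXiv:2612.27747 (2026).

[6] Pan, H., B. Xue, W. Xiao, Q. Li, Y. Cheng, Y. Wang, K. Ding, A. M. H. Wong, and S. Wang, "Non-Hermitian spectral topology shaped by memory," arXiv:2610.41370 (2026).

[7] Taylor, P. D., and L. B. Jonker, "Evolutionary stable strategies and game dynamics," *Math. Biosci.*, 40, 145 (1978).

[8] Hofbauer, J., and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[9] Björck, G., "Distributions of positive mass, which maximize a certain generalized energy integral," *Ark. Mat.*, 3, 255 (1956).

[10] Hale, J. K., and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations* (New York: Springer, 1993).

[11] Schoenberg, I. J., "On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space," *Ann. of Math.*, 38, 787 (1937).
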